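# Robust Estimation of the Partially Linear Zero-Inflated Poisson Model: Sharp Exponential Bounds under Contamination, without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partially linear zero-inflated Poisson (PLZIP) model describes counts with surplus zeros and a nonlinear covariate effect. Its existing robust theory gives strong consistency for uncontaminated samples, under regularity conditions. This article introduces a robust minimum chi-square estimator that is exponentially consistent whenever the regression parameters are identified, even if the nonparametric component is only measurable. Suppose that an adversary replaces an unknown fraction $\varepsilon$ of the sample. Under a second moment condition, and for small $\delta$ and $\varepsilon$, the error in the efficient information norm is at most $(1+\alpha)\delta+C\rho(\varepsilon)$ with probability at least $1-e^{-n\delta^2/2+o(n)}$. Here $\alpha>0$ is arbitrary, and $\rho(\varepsilon)/\varepsilon$ may diverge as slowly as desired. Both terms are optimal: no estimator improves the constant $1$, and no estimator attains it throughout the model with $\rho(\varepsilon)=\varepsilon$. The estimator also has the largest breakdown point compatible with consistency.

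## 1. Introduction

Records of hospital visits, insurance claims or days off work usually contain more zeros than a Poisson law can explain. The zero-inflated Poisson (ZIP) model of [1] attributes the surplus to a separate state that produces only zeros. Its partially linear version, due to [2], leaves the effect of one covariate unspecified. Given $v=(x,z,t)\in\mathbb R^{d_1}\times\mathbb R^{d_2}\times\mathbb R$, the response $y\in\mathbb N_0$ satisfies
$$
y\sim\begin{cases}0&\text{with probability }\pi,\\ \mathcal P(\lambda)&\text{with probability }1-\pi,\end{cases}
\qquad \log\lambda=x^\top\beta+m(t),\quad \operatorname{logit}\pi=z^\top\gamma .
$$
We write $\vartheta=(\beta,\gamma)$ and $\theta=(\vartheta,m)$. In this article $m$ is any real Borel function, and the law of $v$ is unknown.

Sieve likelihood methods for this model and its single-index extension were studied in [2, 3]. They rely on the smoothness of $m$ and are not designed to withstand outliers. Robust procedures were developed by [4] for ZIP regression and by [5, 6] for generalized partially linear models.

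Llop, Bergesio and Yao [7] combined these ideas into the first robust estimator for the PLZIP model. Their main result (Theorem 4.1 there, with Corollary 4.1 and Theorem 4.2) is strong consistency for uncontaminated samples. It requires a continuous $m$, a density for $t$ that is bounded and locally bounded away from zero, a second moment for $x$, and entropy conditions. The E-step weights are held at a fixed parameter value, and the resulting population criteria are assumed to be uniquely minimized at the truth. No bound on the error is given, and resistance to outliers is assessed numerically.

Guarantees under contamination are available in related models. Hellinger risk bounds for regression in one-parameter exponential families were proved by [8], and minimax rates for regression with additive noise by [9]. Neither identifies the optimal constant. Lower bounds for breakdown points in parametric generalized linear models are given in [10].

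Without smoothness, semiparametric information bounds need not be attainable on the $n^{-1/2}$ scale [11]. We show that in the PLZIP model no rate of convergence at all can be guaranteed for continuous $m$. One can still ask how fast the probability of a fixed error decays, as proposed by Bahadur [12]. The closest work in this direction is that of Shen [13], who gave sufficient conditions for sieve likelihood estimators to attain Bahadur's bound in general parameter spaces, without contamination.

Our goal is to determine how much robustness is compatible with the optimal exponent. We strengthen the consistency theorem of [7] to an exponential inequality that holds under adversarial contamination and needs only identifiability. Under a moment condition we obtain the optimal constant, and we characterize the contamination terms that can accompany it.

The estimator builds on Neyman's chi-square [14] and on Huber's clipping of residuals [15]. The efficiency and robustness of minimum distance methods go back to [16, 17]. Neighborhoods that combine Kullback–Leibler divergence and total variation, as in Lemma 3.2 below, were introduced by Bennouna and Van Parys and are studied in [18].

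Section 2 defines the estimator, and Section 3 studies its criterion on contaminated samples. Section 4 contains the main results, and Section 5 shows that they cannot be improved. Section 6 concludes. The longer proofs are in Appendix A.

## 2. Robust minimum chi-square estimators for the PLZIP model

For $\xi=(\log\lambda,\operatorname{logit}\pi)\in\mathbb R^2$, let
$$p_\xi(y)=\pi1\{y=0\}+(1-\pi)e^{-\lambda}\lambda^y/y! .$$
Put $\xi_\theta(v)=(x^\top\beta+m(t),z^\top\gamma)$ and $p_\theta(y|v)=p_{\xi_\theta(v)}(y)$. Let $P_{\theta,G}$ be the law of $(y,v)$ when $v\sim G$.

The clean sample consists of $n$ independent observations from $P_0=P_{\theta_0,G_0}$. We write $E_0$ for expectation under $P_0$, and abbreviate $P_\theta=P_{\theta,G_0}$, $p_0=p_{\theta_0}$ and $\xi_0=\xi_{\theta_0}$. An *$\varepsilon$-contamination* is any sample of size $n$ that differs from the clean one in at most $\varepsilon n$ observations. Both responses and covariates may be changed, with full knowledge of the clean sample.

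Fix a concave function $\rho$ on $[0,\infty)$ with $\rho(0)=0$ and
$$u\le\rho(u)\le u\log(e+1/u),\qquad u>0. \tag{1}$$
Such a function is continuous, non-decreasing and subadditive.

We write $|\cdot|$ for the Euclidean norm, $\|f\|_Q$ for the norm of $L^2(Q)$, and $\|\nu\|$ for the total mass of the variation of a signed measure $\nu$. For a probability $Q$ on the sample space, let $Q^\theta=P_{\theta,G}$, where $G$ is the covariate law of $Q$. Define
$$
N_Q(\nu)=\inf_{f\in L^2(Q)}\big\{\|f\|_Q+\rho(\|\nu-fQ\|)\big\},\qquad D(Q,\theta)=N_Q(Q-Q^\theta).
$$
The residual $Q-Q^\theta$ is thus split in two. One part is measured by a chi-square norm, and the other is treated as gross error.

Let $d=d_1+d_2+1$, let $M_n=\sqrt{\log n}$, and let $K_n$ be the largest power of $2$ with $K_n^d\le\sqrt n$. Let $\Theta_n$ consist of all $\theta$ such that $|\vartheta|\le M_n$, $\sup|m|\le M_n$, and $m$ is constant on each interval $[j/K_n,(j+1)/K_n)$, $j\in\mathbb Z$.

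**Definition 2.1.** The estimator $\hat\theta_n=(\hat\beta_n,\hat\gamma_n,\hat m_n)$ is computed from the observed sample as follows.

*Step 1.* Round the covariates coordinatewise to $[v]=\lfloor K_nv\rfloor/K_n$. Let $\mathbb P_n$ be the empirical law of the points $(y_i,[v_i])$.

*Step 2.* Take
$$\hat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta_n}\ (1+|\vartheta|)\,D(\mathbb P_n,\theta).$$

The objective is a continuous function of $\vartheta$ and of finitely many values of $m$, so a minimizer exists. Since $\mathbb P_n$ takes countably many values, any choice of minimizer as a function of $\mathbb P_n$ is measurable. The estimator uses neither $\varepsilon$ nor a confidence level.

**Remark 2.1.** Let $o_j$ be the observed relative frequency of the $j$-th value of $(y,[v])$, and let $r_j$ be $o_j$ minus the fitted frequency. For a given bound on $\|f\|_{\mathbb P_n}$, the best $f$ clips $r_j/o_j$ at a common level. Hence
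$$
D(\mathbb P_n,\theta)=\inf_{c\ge0}\Big\{\Big(\sum_{o_j>0}o_j\min(|r_j|/o_j,c)^2\Big)^{1/2}+\rho\Big(\sum_j(|r_j|-co_j)_+\Big)\Big\}.
$$
This is a clipped version of Neyman's statistic in which the data select the clipping level.

## 3. The robust criterion under contamination

**Lemma 3.1.** *Let $Q$ and $Q'$ be probabilities.*

*(a) $N_Q$ is even and subadditive, $\|\nu\|\le N_Q(\nu)\le\rho(\|\nu\|)$, and $N_Q(fQ)\le\|f\|_Q$.*

*(b) For each $f\in L^2(Q)$ there is $f'$ with $\|f'\|_{Q'}\le\|f\|_Q$ and $\|fQ-f'Q'\|\le\|f\|_Q\|Q-Q'\|^{1/2}$. Consequently,*
$$N_{Q'}(\nu)\le N_Q(\nu)+\rho\big(N_Q(\nu)\|Q-Q'\|^{1/2}\big).$$

*(c) $N_{\Lambda Q}(\Lambda\nu)\le N_Q(\nu)$ for every Markov kernel $\Lambda$.*

**Proof of Lemma 3.1.** Part (a) follows from the subadditivity of $\rho$, from $\rho(u)\ge u$, and from $\|fQ\|\le\|f\|_Q$. For (b), take densities $q,q'$ and put $f'=f\sqrt{q/q'}$ on $\{q'>0\}$. Then apply the Cauchy–Schwarz inequality and $\int(\sqrt q-\sqrt{q'})^2\le\|Q-Q'\|$. For (c), $\Lambda$ does not increase $\|\cdot\|$, and $\Lambda(fQ)=f'\Lambda Q$, where $f'$ is a conditional expectation of $f$. ∎

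The next lemma reduces the study of $\hat\theta_n$ to a deterministic problem. It needs no assumption on $\theta_0$ or $G_0$.

**Lemma 3.2.** *Let $0<\delta<1$. There are an integer $n_0(\delta)$ and events $\Omega_n(\delta)$, determined by the clean sample, with*
$$\limsup_n\ n^{-1}\log\Pr(\Omega_n(\delta)^c)\le-\delta^2/2,$$
*such that the following hold for $n\ge n_0(\delta)$.*

*(a) There is $\theta^*=(\vartheta_0,m^*)\in\Theta_n$ with $\|P_{\theta^*}-P_0\|\le\delta^2$.*

*(b) On $\Omega_n(\delta)$, for every $\varepsilon\ge0$ and every $\varepsilon$-contamination, there are a probability $Q$ and a function $g$ with $\|g\|_{P_0}\le1$ such that*
$$
\|Q-(1+\delta g)P_0\|\le2\varepsilon+9\delta^2,\qquad \sup_{\theta\in\Theta_n}|D(\mathbb P_n,\theta)-D(Q,\theta)|\le\rho(\delta^2).
$$

## 4. Asymptotic properties

We use the following conditions.

- **C1.** If $a^\top x$ is a.s. a Borel function of $t$, then $a=0$. If $a^\top z=0$ a.s., then $a=0$.
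- **C2.** $E_0[(1+y)^2(1+|x|^2+|z|^2)]<\infty$.
- **C3.** $\rho(u)/u\to\infty$ as $u\downarrow0$.

Condition C1 is necessary for consistent estimation, since otherwise two values of $\vartheta$ give the same law. Condition C2 holds, for example, if $m_0$ is bounded and $x,z$ are sub-Gaussian. Condition C3 concerns only the choice of $\rho$.

Let $w$ indicate a structural zero. The gradient $\sigma=(\sigma_1,\sigma_2)$ of $\log p_\xi(y)$ at $\xi_0(v)$ is given by
$$\sigma_1=\{1-E_0(w|y,v)\}(y-\lambda_0),\qquad\sigma_2=E_0(w|y,v)-\pi_0 .$$
We have $E_0(\sigma_1^2|v)\le E_0(y|v)$ and $|\sigma_2|\le1$. Under C2, the score, the efficient score and the efficient information for $\vartheta$ are
$$
\ell=(\sigma_1x^\top,\sigma_2z^\top)^\top,\qquad \tilde\ell=\ell-\sigma_1\frac{E_0(\sigma_1\ell|t)}{E_0(\sigma_1^2|t)},\qquad I=E_0\tilde\ell\tilde\ell^\top .
$$
Thus $\tilde\ell$ is the residual of $\ell$ after projection on the square integrable functions $\sigma_1h(t)$. Since $\sigma=(y-\lambda_0,-\pi_0)$ for $y\ge1$, the functions $\sigma_1$ and $\sigma_2$ are linearly independent for each $v$. Hence C1 makes $I$ positive definite. Write $|u|_I=(u^\top Iu)^{1/2}$.

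**Lemma 4.1.** *Under C1 there are $c,C>0$ such that $\|P_\theta-P_0\|\le c$ implies $|\vartheta-\vartheta_0|\le C\|P_\theta-P_0\|$. Moreover, $\|P_{\theta_k}-P_0\|\to0$ implies $m_k(t)\to m_0(t)$ in $G_0$-probability.*

**Theorem 4.1.** *Assume C1.*

*(a) There are $c,C>0$, depending only on $P_0$, with the following property. For every $\delta\in(0,c]$, with probability at least $1-\exp\{-n\delta^2/2+o(n)\}$, the inequality*
$$|\hat\vartheta_n-\vartheta_0|+\|P_{\hat\theta_n}-P_0\|\le C\{\delta+\rho(\varepsilon)\} \tag{2}$$
*holds simultaneously for all $\varepsilon\in[0,c]$ and all $\varepsilon$-contaminations.*

*(b) Assume also C2 and C3, and let $\alpha>0$. The same statement holds, with $c$ and $C$ depending on $P_0$, $\rho$ and $\alpha$, for the inequality*
$$|\hat\vartheta_n-\vartheta_0|_I\le(1+\alpha)\delta+C\rho(\varepsilon). \tag{3}$$

**Remark 4.1.** Part (a) allows $\rho(u)=u$, which gives a bias linear in $\varepsilon$. In part (b), $\rho$ can be arbitrarily close to linear. Indeed, let $b(u)/u\to\infty$ as $u\downarrow0$. Take $\rho(u)=uL(1/u)$, where $L$ is concave, $1\le L(s)\le\log(e+s)$, and $L$ increases to infinity slowly enough. Then (1) and C3 hold, and $\rho(u)=o(b(u))$.

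Theorem 4.1(a), Lemma 4.1 and the Borel–Cantelli lemma give strong consistency under a necessary and sufficient condition.

**Corollary 4.1.** *Assume C1, and let $o(n)$ observations be replaced arbitrarily. Then, almost surely,*
$$\hat\beta_n\to\beta_0,\qquad\hat\gamma_n\to\gamma_0,\qquad\int\min\{1,|\hat m_n(t)-m_0(t)|\}\,dG_0\to0 .$$

When $m_0$ is continuous, a final local fit, as in [6, 7], gives uniform convergence. Let $\varphi(\eta)=1-\lambda/(e^\lambda-1)$ with $\lambda=e^\eta$. This is the probability of $y\ge2$ given $y\ge1$, and it is strictly increasing and Lipschitz in $\eta$. Let $\tilde m_n(\tau)$ be a zero of
$$
S_\tau(\eta)=\sum_{i=1}^n1\{|t_i-\tau|\le h_n,\ y_i\ge1\}\,\frac{1\{y_i\ge2\}-\varphi(x_i^\top\hat\beta_n+\eta)}{1+|x_i|},
$$
or $0$ if there is none.

**Corollary 4.2.** *Assume C1. Let $m_0$ be continuous near a compact set $\mathcal T_0$, and let $t$ have a bounded density. Suppose that for some $R$,*
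$$G_0(|t-\tau|\le u,\ |x|+|z|\le R)\ge u/R\qquad\text{for all }\tau\in\mathcal T_0,\ 0<u\le1/R .$$
*If $h_n\to0$, $nh_n/\log n\to\infty$, and $o(nh_n)$ observations are replaced, then $\sup_{\mathcal T_0}|\tilde m_n-m_0|\to0$ a.s.*

The guarantees above are compatible with root-$n$ inference in smooth models. In the next result $\check\vartheta_n$ may be the efficient sieve estimator of [2], whose limit law is then inherited.

**Corollary 4.3.** *Let $\check\vartheta_n$ be any estimator. Put $\bar\vartheta_n=\check\vartheta_n$ if $|\check\vartheta_n-\hat\vartheta_n|\le1/\log n$, and $\bar\vartheta_n=\hat\vartheta_n$ otherwise. The bounds on $\hat\vartheta_n$ in Theorem 4.1 also hold for $\bar\vartheta_n$. Suppose further that the sample is clean, C1 holds, $v$ is bounded, $m_0$ is Hölder continuous, and $\check\vartheta_n$ is root-$n$ consistent. Then $\Pr(\bar\vartheta_n=\check\vartheta_n)\to1$.*

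We now turn to large amounts of contamination. Call an estimator *consistent* if it converges in probability to the true value at every PLZIP law satisfying C1 and C2. Define
$$
\varepsilon^*=\lim_{r\to\infty}\ \inf\big\{\tfrac12\|P_{\theta,G}-P_0\|:\ |\beta|\ge r,\ \ \gamma,m,G\text{ arbitrary}\big\}.
$$

**Theorem 4.2.** *(a) If $\varepsilon<\varepsilon^*$, there is $r<\infty$ such that, almost surely for all large $n$, $|\hat\beta_n|\le r$ under every $\varepsilon$-contamination.*

*(b) Let $\varepsilon>\varepsilon^*$, and let $T_n$ be a consistent estimator of $\beta$. For every $r$ there are random $\varepsilon$-contaminations under which $\Pr(|T_n|>r)\to1$.*

*(c) If, for each $a\ne0$, the conditional law of $a^\top x$ given $t$ is a.s. atomless, then $\varepsilon^*=P_0(y>0)$.*

**Remark 4.2.** Parts (a) and (b) also hold with $\gamma$ in place of $\beta$ throughout, by the same proof. The value $\varepsilon^*$ can exceed $1/2$, because the usual bound of $1/2$ rests on equivariance [19]. Like any breakdown statement, part (a) asserts only boundedness.

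## 5. Optimality

**Theorem 5.1.** *(a) Assume C1 and C2, let $T_n$ be a consistent estimator of $\vartheta$, and let $0<\alpha<1$. For clean samples and all small $\delta>0$,*
$$\liminf_n\ n^{-1}\log\Pr\{|T_n-\vartheta_0|_I>(1-\alpha)\delta\}>-\delta^2/2 .$$

*(b) Let $G_0$ satisfy C1, with $(x,z)$ bounded and independent of $t$. Restrict $m$ to constants, so that $\theta\in\mathbb R^d$. For any estimator, the set of $\theta_0\in\mathbb R^d$ at which the conclusion of Theorem 4.1(b) holds for all $\alpha>0$, with $\varepsilon$ in place of $\rho(\varepsilon)$, is meagre.*

*(c) Let $d_1=d_2=1$, let $T_n$ be any estimator of $\beta$, and let $r_n\downarrow0$. There is a law satisfying C1, with bounded covariates, $t$ uniform on $[0,1]$ and $m_0$ continuous, under which $\Pr(|T_n-\beta_0|>r_n)>1/3$ for infinitely many $n$.*

Part (a) is Bahadur's bound for this model, and it shows that the constant $1$ in (3) is optimal. Part (c) is an instance of the phenomenon found in [11]. It shows that $\delta$ in Theorem 4.1 cannot be replaced by any prescribed sequence $\delta_n\to0$ with $n\delta_n^2\to\infty$ while keeping a probability that tends to one.

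Part (b) and Remark 4.1 give an exact characterization. *For a concave function $b\ge0$ with $b(0)=0$, some estimator satisfies the conclusion of Theorem 4.1(b), with contamination term $Cb(\varepsilon)$, at every law with C1 and C2 if and only if $b(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\downarrow0$.* For asymptotically linear estimators, the conflict between full efficiency and bounded influence is classical [20]. Part (b) assumes no linearity, and no uniformity in $\theta_0$.

## 6. Conclusions

Identifiability alone permits exponentially consistent robust estimation in the PLZIP model. Under one moment condition, a single estimator attains the optimal exponent for small errors, a contamination bias arbitrarily close to linear, and the maximal breakdown point. Exactly linear bias is possible too, but not together with the optimal exponent.

These results concern the estimator of Definition 2.1, and not the EM-like algorithm of [7]. The sample size from which they apply depends on $P_0$, as Theorem 5.1(c) shows it must. The criterion is not convex, and the grid is coarse when $d$ is large. We make no claim about numerical performance in samples of moderate size.

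## Appendix A

Constants $c,C$ may change from line to line, and $\mathrm{KL}$ denotes the Kullback–Leibler divergence. A *dyadic step function* is a finite linear combination of indicators of intervals $[j2^{-k},(j+1)2^{-k})$. These functions are dense in $L^2$ of any finite Borel measure on $\mathbb R$. They are also dense, for convergence in that measure, among all real Borel functions.

### Proof of Lemma 3.2

Choose an integer $R$ such that the complement $O$ of $\{0,\dots,R\}\times\mathcal B$, where $\mathcal B=[-R,R)^d$, has $P_0(O)\le\delta^2$. Partition the sample space into $O$ and the cells $\{y\}\times B$, where $y\le R$ and $B\subset\mathcal B$ is a grid cube of side $1/K_n$. The number of cells is $J_n=(R+1)(2RK_n)^d+1=O(\sqrt n)$.

Let $\Omega_n(\delta)$ be the event that the divergence of the clean cell frequencies from the cell probabilities is at most $\delta^2/2$. The method of types [21, Theorem 11.2.1] gives
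$$\Pr(\Omega_n(\delta)^c)\le(n+1)^{J_n}e^{-n\delta^2/2}. \tag{A.1}$$

Let $\Lambda$ be the kernel that keeps $y$ and redraws $v$ from $G_0(\cdot|B)$ whenever $v$ lies in a grid cube $B\subset\mathcal B$ with $G_0(B)>0$. It leaves all other points fixed. Put $P^\sharp=\Lambda P_0$. The grids are nested, so martingale convergence and Scheffé's lemma give $\|P^\sharp-P_0\|\to0$.

Since $\sum_y|\nabla p_\xi(y)|\le1+2\lambda$, we also have
$$
\omega_n:=\sup_{\theta\in\Theta_n,\,v\in\mathcal B}\sum_y|p_\theta(y|v)-p_\theta(y|[v])|\le3\sqrt d\,M_nK_n^{-1}e^{M_n(1+R\sqrt d)}\to0 .
$$
Approximating $m_0$ in probability by a dyadic step function gives (a). We choose $n_0$ so that, for $n\ge n_0$, we have $\theta^*\in\Theta_n$ and
$$\max\{P_0(O),\ \|P^\sharp-P_0\|,\ \omega_n,\ \|P_{\theta^*}-P_0\|\}\le\delta^2. \tag{A.2}$$

Take $Q=\Lambda\mathbb P_n$. For measures whose covariates lie on the grid, rounding undoes $\Lambda$. Applying Lemma 3.1(c) to both maps gives $D(\mathbb P_n,\theta)=N_Q(Q-\Lambda\mathbb P_n^\theta)$. The laws $\Lambda\mathbb P_n^\theta$ and $Q^\theta$ have the same covariate law, and their conditional probabilities are $p_\theta(y|[v])$ and $p_\theta(y|v)$. Outside $\mathcal B$ we have $v=[v]$ $Q$-a.s. Their distance is therefore at most $\omega_n$, which proves the second inequality in (b).

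For the first inequality, work on $\Omega_n(\delta)$. On each cell let $1+s$ be the ratio of the clean frequency to the probability, with $s=0$ on null cells. Taylor's formula gives
$$(1+s)\log(1+s)-s\ge\frac{s^2}{2(1+|s|)},$$
so $E_0[s^2/(1+|s|)]\le\delta^2$. Put $g_1=s/(\delta\sqrt{1+|s|})$. Then $\|g_1\|_{P_0}\le1$ and
$$E_0|s-\delta g_1|\le E_0[s^2/(1+|s|)]\le\delta^2 .$$
The same bounds hold under $P^\sharp$, which has the same cell probabilities. In particular, the clean frequency of $O$ is at most $P_0(O)+\delta P_0(O)^{1/2}+\delta^2\le3\delta^2$.

Let $Q^0$ be the version of $Q$ built from the clean sample, so that $\|Q-Q^0\|\le2\varepsilon$. The measures $Q^0$ and $(1+s)P^\sharp$ agree outside $O$, and each gives $O$ mass at most $3\delta^2$. Hence $\|Q^0-(1+\delta g_1)P^\sharp\|\le7\delta^2$. Finally, Lemma 3.1(b) provides $g$ with $\|g\|_{P_0}\le1$ and $\|(1+\delta g_1)P^\sharp-(1+\delta g)P_0\|\le2\delta^2$. ∎

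### Proof of Lemma 4.1

The map $\xi\mapsto(p_\xi(1),p_\xi(2))$ is a diffeomorphism of $\mathbb R^2$ onto an open set. Its inverse is given by $\lambda=2p_\xi(2)/p_\xi(1)$ and $1-\pi=p_\xi(1)e^\lambda/\lambda$. Hence, for every compact $\mathcal K\subset\mathbb R^2$,
$$
\min(1,|\xi-\xi'|)\le C_{\mathcal K}\sum_y|p_\xi(y)-p_{\xi'}(y)|,\qquad\xi\in\mathbb R^2,\ \xi'\in\mathcal K. \tag{A.3}
$$
With $\mathcal V_R=\{|x|+|z|+|m_0(t)|\le R\}$, it follows that
$$E_0[1_{\mathcal V_R}\min(1,|\xi_\theta-\xi_0|)]\le C_R\|P_\theta-P_0\|. \tag{A.4}$$

Let $v$ and $\tilde v$ have law $G_0$, share the same $t$, and be conditionally independent given $t$. By C1, the null spaces of
$$
E[1_{\mathcal V_R}(v)1_{\mathcal V_R}(\tilde v)(x-\tilde x)(x-\tilde x)^\top]\quad\text{and}\quad E[1_{\mathcal V_R}zz^\top] \tag{A.5}
$$
decrease to $\{0\}$ as $R\to\infty$. So both matrices are positive definite for some $R\ge1$.

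The first coordinates of $\xi_\theta-\xi_0$ at $v$ and at $\tilde v$ differ by $(x-\tilde x)^\top(\beta-\beta_0)$. Also, $\min(1,r|a|)\ge\min(1,r)\,a^2/(2R)^2$ for $r\ge0$ and $|a|\le2R$. Thus (A.4) and the first matrix in (A.5) give
$$\min(1,|\beta-\beta_0|)\le C\|P_\theta-P_0\|.$$
The second coordinate and the second matrix give the same bound for $\gamma$. The assertion about $m_k$ now follows from (A.4), since $G_0(\mathcal V_R)\to1$. ∎

### Proof of Theorem 4.1(a)

Let $n\ge n_0(\delta)$, work on $\Omega_n(\delta)$, and take $Q$ and $g$ from Lemma 3.2. Put $\bar g=E_0(g|v)$ and $g^\circ=g-\bar g$, so that $\|g^\circ\|_{P_0}\le1$. Define
$$\nu_\theta=\delta g^\circ P_0+P_0-P_\theta .$$
The map $Q\mapsto Q^\theta$ extends to a linear contraction on signed measures, and it sends $(1+\delta g)P_0$ to $(1+\delta\bar g)P_\theta$. By the Cauchy–Schwarz inequality, $\|\bar g(P_\theta-P_0)\|\le(2\|P_\theta-P_0\|)^{1/2}$. Therefore
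$$\|Q-Q^\theta-\nu_\theta\|\le4\varepsilon+18\delta^2+\delta(2\|P_\theta-P_0\|)^{1/2}. \tag{A.6}$$

Let $b=\delta+\rho(\varepsilon)\le1$. Then $\|Q-P_0\|\le2\varepsilon+10\delta\le10b$, and (A.6) gives
$$N_{P_0}(Q-Q^{\theta^*})\le\delta+\rho(4\varepsilon+21\delta^2)\le Cb .$$
Lemma 3.1(b) and (1) yield $D(Q,\theta^*)\le Cb$. By Lemma 3.2 and the definition of $\hat\theta_n$,
$$D(\mathbb P_n,\hat\theta_n)\le(1+|\vartheta_0|)D(\mathbb P_n,\theta^*)\le Cb. \tag{A.7}$$
Hence $\|Q-Q^{\hat\theta_n}\|\le D(Q,\hat\theta_n)\le Cb$, and
$$\|P_{\hat\theta_n}-P_0\|\le\|Q-Q^{\hat\theta_n}\|+2\|Q-P_0\|\le Cb .$$
For small $b$, Lemma 4.1 gives (2). ∎

For part (b) we must perturb $\hat\theta_n$, although $\hat m_n$ may be very large on a small set. The following global bounds make this possible.

**Lemma A.1.** *Let $y,j\in\mathbb N_0$ and $0<q\le1$. On all of $\mathbb R^2$, the function $\xi\mapsto\log\{p_\xi(y)+q\}$ is Lipschitz with constant $2\{1+y+\log(1/q)\}$. The function $\xi\mapsto\log\sum_{y'\ge j}p_\xi(y')$ is Lipschitz with constant $2j$.*

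**Proof.** Write $p=p_\xi(y)$. For $y\ge1$ we have $\nabla\log p=(y-\lambda,-\pi)$. The bound $p\le2^ye^{-\lambda/2}$ gives $\lambda\le2y+2\log(1/p)$.

For $y=0$, put $r=(1-\pi)e^{-\lambda}/p\in(0,1)$. The first partial derivative of $\log p$ is $-\lambda r$, and
$$\lambda r\le r\log\{1/(rp)\}\le1+\log(1/p).$$
The second partial derivative lies in $[0,1]$.

In all cases, $|\nabla p|\le2p\{1+y+\log(1/p)\}$. The right side is increasing in $p\in(0,1]$. Considering $p\ge q$ and $p<q$ separately, we see that it is at most $2(p+q)\{1+y+\log(1/q)\}$. This proves the first claim.

The second claim is trivial for $j=0$. For $j\ge1$, the tail sum $T$ has gradient $(jp_\xi(j),-\pi T)$, whose norm is at most $2jT$. ∎

### Proof of Theorem 4.1(b)

We show that, for suitable $c$ and $C$ and each $\delta\le c$, inequality (3) holds on $\Omega_n(\delta)$ for all large $n$.

Suppose not. Then there are $\delta_k,\varepsilon_k\le1/k$, sizes $n_k\ge\max\{k,n_0(\delta_k)\}$, and $\varepsilon_k$-contaminations of samples in $\Omega_{n_k}(\delta_k)$ such that
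$$|\hat\vartheta-\vartheta_0|_I>(1+\alpha)\delta_k+k\rho(\varepsilon_k). \tag{A.8}$$
The rest of the argument is deterministic. Limits are taken as $k\to\infty$, and we mostly omit the index $k$.

Comparing (A.8) with (2) shows that $\rho(\varepsilon)=o(\delta)$. By (2) and (A.7), the quantities $|\hat\vartheta-\vartheta_0|$, $\|P_{\hat\theta}-P_0\|$, $\|Q-P_0\|$ and $D(\mathbb P_n,\hat\theta)$ are all $O(\delta)$. We repeatedly use the fact that $\rho(O(\delta^{1+a}))=o(\delta)$ for each $a>0$.

*Step 1: removing the contamination.* Put $F(\theta)=N_{P_0}(\nu_\theta)$. Consider any sequence $\theta\in\Theta_n$ with $\|P_\theta-P_0\|=O(\delta)$. By Lemma 3.2 and (A.6),
$$D(\mathbb P_n,\theta)=N_Q(\nu_\theta)+o(\delta).$$
Since $\|\nu_\theta\|=O(\delta)$, both $N_Q(\nu_\theta)$ and $F(\theta)$ are $O(\delta\log(1/\delta))$. Lemma 3.1(b), used in both directions, then gives $D(\mathbb P_n,\theta)=F(\theta)+o(\delta)$.

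In particular, $F(\hat\theta)=O(\delta)$. By Lemma 4.1, $(1+|\hat\vartheta|)/(1+|\vartheta|)\to1$. Hence every such sequence satisfies
$$F(\hat\theta)\le F(\theta)+o(\delta). \tag{A.9}$$

Choose a decomposition
$$\nu_{\hat\theta}=\delta fP_0+\mu,\qquad\delta\|f\|_{P_0}+\rho(\|\mu\|)\le F(\hat\theta)+\delta^2. \tag{A.10}$$
Then $\|f\|_{P_0}=O(1)$, and C3 gives $\|\mu\|=o(\delta)$.

Pass to a subsequence along which $f\to f_\infty$ and $g^\circ\to g_\infty$ weakly in $L^2(P_0)$, $(\hat\vartheta-\vartheta_0)/\delta\to u$, and $\hat m\to m_0$ $G_0$-a.e. The last property is available by Lemma 4.1. Note that $\|g_\infty\|_{P_0}\le1$.

*Step 2: the limit $g_\infty-f_\infty$ is a score.* Write $\hat p=p_{\hat\theta}$. By (A.10),
$$(\hat p/p_0-1)/\delta\to\phi:=g_\infty-f_\infty\quad\text{weakly in }L^1(P_0).$$
By Egorov's theorem there are increasing covariate sets $\mathcal E_j$, with $G_0(\mathcal E_j)\to1$, on which $x,z,m_0$ are bounded and $\hat m\to m_0$ uniformly. By (A.3), $\Delta=(\xi_{\hat\theta}-\xi_0)/\delta$ is bounded in $L^1(\mathcal E_j,G_0)$.

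Fix $y$ and $j$. On $\mathcal E_j$, $p_0(y|v)$ is bounded away from zero, and uniformly on this set
$$(\hat p/p_0-1)/\delta=\sigma^\top\Delta+o(1)|\Delta| .$$
With $h_k=(\hat m-m_0)/\delta$, we have $\sigma^\top\Delta=\ell^\top(\hat\vartheta-\vartheta_0)/\delta+\sigma_1h_k$. Therefore
$$\sigma_1(y,\cdot)h_k\to\phi(y,\cdot)-u^\top\ell(y,\cdot)\quad\text{weakly in }L^1(\mathcal E_j,G_0).$$
Since $\sigma_1(2,v)-\sigma_1(1,v)=1$, the functions $h_k$ converge weakly on each $\mathcal E_j$ to a function $\chi(v)$ that does not depend on $j$. Moreover, $\phi=u^\top\ell+\sigma_1\chi$.

By Mazur's lemma, on $\mathcal E_j$ the function $\chi$ is an a.e. limit of convex combinations of the $h_k(t)$. So it agrees a.e. on $\mathcal E_j$ with a Borel function of $t$. Taking the upper limit of these functions over $j$ shows that $\chi$ is a.e. a Borel function of $t$. Since $\sigma_1\chi=\phi-u^\top\ell$ is square integrable, it is orthogonal to $\tilde\ell$. We obtain
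$$E_0[(g_\infty-f_\infty)\tilde\ell]=Iu. \tag{A.11}$$

*Step 3: perturbing the estimator.* Fix a vector $a$ and a dyadic step function $h$, and put $\psi=a^\top\ell+\sigma_1h(t)$. Let $\theta'=(\hat\vartheta+\delta a,m')$, where $m'$ is $\hat m+\delta h$ truncated to $[-M_n,M_n]$. Write $p'=p_{\theta'}$.

For large $k$ we have $\theta'\in\Theta_n$. At a.e. $t$ the truncation is eventually inactive. Also
$$|\xi_{\theta'}-\xi_{\hat\theta}|\le\delta H,\qquad H=C(1+|x|+|z|)\ge1 .$$
Define
$$
q=\max(p_0,\delta e^{-y}),\qquad A=\{(1+y)H\le\delta^{-3/4}\},\qquad A_1=A\cap\{\hat p+q\le4p_0\}.
$$
By C2 and Markov's inequality, $P_0(A^c)=O(\delta^{3/2})$.

Let $W=1+y+\log(1/q)$. On $A$ we have $\delta HW\le\delta^{1/4}\{2+\log(1/\delta)\}=O(\delta^{1/5})$. Lemma A.1 therefore gives, for large $k$,
$$|p'-\hat p|\le4\delta HW(\hat p+q)\quad\text{on }A. \tag{A.12}$$
We examine the sets $A_1$, $A\setminus A_1$ and $A^c$ in turn.

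On $A_1$, put $\psi_k=1_{A_1}(p'-\hat p)/(\delta p_0)$. Almost every point eventually belongs to $A_1$, and $\psi_k\to\psi$ a.e. By (A.12),
$$|\psi_k|\le16H\{1+y+\log(1/p_0)\}.$$
This bound is in $L^2(P_0)$ by C2. Indeed, $\log(1/p_0)\le y$ when $p_0\ge e^{-y}$, and otherwise $p_0\log^2(1/p_0)\le Ce^{-y/2}$. Thus $\psi_k\to\psi$ in $L^2(P_0)$.

On $A\setminus A_1$ we have $2p_0<(\hat p+q)/2$. Hence $\hat p+q\le2|\hat p-p_0|+2\delta e^{-y}$, and (A.12) gives
$$|P_{\theta'}-P_{\hat\theta}|(A\setminus A_1)=O(\delta^{6/5}). \tag{A.13}$$

The section of $A^c$ at $v$ is $\{y\ge j\}$, with $j=\lfloor\delta^{-3/4}/H\rfloor$. Since $P_{\hat\theta}(A^c)=O(\delta)$, the second part of Lemma A.1 gives
$$P_{\theta'}(A^c)\le e^{2\delta^{1/4}}P_{\hat\theta}(A^c)=P_{\hat\theta}(A^c)+O(\delta^{5/4}). \tag{A.14}$$
These three estimates show that $\|P_{\theta'}-P_0\|=O(\delta)$. So (A.9) applies to $\theta'$.

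*Step 4: orthogonality.* Let $\mu'=\nu_{\theta'}-\delta(f-\psi_k)P_0$. On $A_1$ we have $\mu'=\mu$. On $A\setminus A_1$ their difference is controlled by (A.13). On $A^c$,
$$\mu=(1+\delta g^\circ-\delta f)P_0-P_{\hat\theta},\qquad\mu'=(1+\delta g^\circ-\delta f)P_0-P_{\theta'} .$$
The common term has variation at most $P_0(A^c)+O(\delta)P_0(A^c)^{1/2}=O(\delta^{3/2})$ on $A^c$. By (A.14), $|\mu'|(A^c)\le|\mu|(A^c)+O(\delta^{5/4})$.

Altogether $\|\mu'\|\le\|\mu\|+O(\delta^{6/5})$, and so
$$F(\theta')\le\delta\|f-\psi\|_{P_0}+\rho(\|\mu\|)+o(\delta).$$
Combining this with (A.9) and (A.10), the terms $\rho(\|\mu\|)$ cancel and
$$\|f\|_{P_0}\le\|f-\psi\|_{P_0}+o(1).$$
Squaring and passing to the weak limit gives $2E_0(f_\infty\psi)\le E_0\psi^2$.

The admissible functions $\psi$ form a linear space, so $E_0(f_\infty\psi)=0$ for all of them. The closure of this space contains the coordinates of $\tilde\ell$. Hence $E_0(f_\infty\tilde\ell)=0$, and (A.11) yields
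$$|u|_I^2=E_0[g_\infty\,u^\top\tilde\ell]\le|u|_I .$$
Thus $|u|_I\le1$, which contradicts (A.8). ∎

### Proof of Corollary 4.2

Fix $a>0$ and put
$$Z=1\{y\ge1\}\,\frac{1\{y\ge2\}-\varphi(x^\top\beta_0+m_0(t)+a)}{1+|x|}.$$
Then $E_0(Z|v)<0$. This conditional mean is bounded away from zero when $|x|+|z|\le R$ and $t$ is near $\mathcal T_0$. Hence $E_0[Z1\{|t-\tau|\le h_n\}]\le-ch_n$ for large $n$, uniformly in $\tau\in\mathcal T_0$.

We apply [22, Theorem II.37]. It implies that, for uniformly bounded classes with uniformly polynomial covering numbers and second moments $O(h_n)$, the empirical means deviate from their expectations by $o(h_n)$, uniformly and a.s., when $nh_n/\log n\to\infty$. Indicators of intervals, and their products with $Z$, form such classes. So, almost surely for large $n$, every window contains $O(nh_n)$ clean points, and the sum of $Z_i$ over them is at most $-cnh_n/2$.

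For large $n$, $m_0(\tau)+2a\ge m_0(t)+a$ throughout each window. Since $\varphi$ is increasing and Lipschitz, and each summand of $S_\tau$ is bounded by $1$,
$$S_\tau(m_0(\tau)+2a)\le-cnh_n/2+O(nh_n|\hat\beta_n-\beta_0|)+o(nh_n).$$
By Corollary 4.1 this is eventually negative for all $\tau\in\mathcal T_0$. In the same way, $S_\tau(m_0(\tau)-2a)>0$. As $S_\tau$ is continuous and non-increasing, $|\tilde m_n(\tau)-m_0(\tau)|\le2a$. ∎

### Proof of Corollary 4.3

The first claim holds because $|\bar\vartheta_n-\hat\vartheta_n|\le1/\log n$.

For the second, take $\delta=(\log n)^{-2}$ and $R=\lceil(\log n)^{1/4}\rceil$ in the proof of Lemma 3.2. Let $m^*$ be a step approximation of $m_0$ on the grid. Since $v$ and $\lambda_0$ are bounded, $P_0(O)=O(e^{-R})$. The other three quantities in (A.2) are $O(n^{-c})$ for some $c>0$. Hence (A.2) holds for large $n$, and the bound (A.1) tends to zero.

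The constants in (2) depend on neither $\delta$ nor $R$. So $|\hat\vartheta_n-\vartheta_0|=O_P((\log n)^{-2})$, and the claim follows. ∎

### Proof of Theorem 4.2

(a) Comparison with $\theta=0$ gives $D(\mathbb P_n,\hat\theta_n)\le\rho(2)/(1+|\hat\beta_n|)$. On $\Omega_n(\delta)$, for $n\ge n_0(\delta)$, it follows that
$$\|Q^{\hat\theta_n}-P_0\|\le2\varepsilon+10\delta+\rho(\delta^2)+\frac{\rho(2)}{1+|\hat\beta_n|}.$$
The law $Q^{\hat\theta_n}$ has the form $P_{\hat\theta_n,G}$. For small $\delta$ and large $r$, the definition of $\varepsilon^*$ therefore excludes $|\hat\beta_n|\ge r$. The Borel–Cantelli lemma completes the proof.

(b) We use the coupling argument behind the lower bounds of [17]. Choose $P'=P_{\theta,G}$ with $|\beta|>r$ and $\frac12\|P'-P_0\|<\varepsilon$. We may assume that $P'$ satisfies C1 and C2. To arrange this, condition $G$ on $\{|x|+|z|+|m(t)|\le R\}$ with $R$ large. Then mix in, with small weight, a law under which $t=0$ and $(x,z)$ is uniform on a cube.

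Couple each clean observation maximally with an observation from $P'$. With probability tending to one, the two samples differ in at most $\varepsilon n$ places. On the second sample, $T_n\to\beta$ in probability.

(c) Let $G$ be the law of $v$ given $y=0$ under $P_0$. For any $\vartheta$, letting a constant $m$ tend to $-\infty$ makes $P_{\theta,G}$ converge in total variation to $P_0(\cdot|y=0)$. Hence $\varepsilon^*\le P_0(y>0)$.

Conversely, consider $(\theta_k,G_k)$ with $|\beta_k|\to\infty$, and put $\eta_k=x^\top\beta_k+m_k(t)$. We may assume that $\beta_k/|\beta_k|$ converges. With $\tilde v$ as in the proof of Lemma 4.1, Jensen's inequality and the absence of atoms give, for each $R$,
$$G_0(|\eta_k|\le R)^2\le\Pr\{|(x-\tilde x)^\top\beta_k|\le2R\}\to0 .$$
So the set $A_k=\{1\le y\le j,\ |\eta_k|>R\}$ satisfies $P_0(A_k)\to P_0(1\le y\le j)$. On the other hand,
$$P_{\theta_k,G_k}(A_k)\le\sup_{|\log\lambda|>R}\ \sum_{y=1}^je^{-\lambda}\lambda^y/y! .$$
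Letting $R\to\infty$ and then $j\to\infty$ gives $\varepsilon^*\ge P_0(y>0)$. ∎

### Proof of Theorem 5.1

We use the change of measure inequality of [12]. If $Q^n(A_n)$ is bounded away from zero along a sequence of sample sizes, then along that sequence
$$\liminf n^{-1}\log P^n(A_n)\ge-\mathrm{KL}(Q,P). \tag{A.15}$$
This is a consequence of the law of large numbers for the log-likelihood ratio.

**(a)** Choose $a$ with $|a|_I=1-\alpha/2$. Choose a bounded $h$ such that $\psi=a^\top\ell+\sigma_1h(t)$ has $E_0\psi^2<1$. Let $\theta_\delta=(\vartheta_0+\delta a,m_0+\delta h)$ and $G_\delta=G_0(\cdot\,|\,\delta H\le1)$, with $H$ as in Step 3 above.

For small $\delta$, the law $P'=P_{\theta_\delta,G_\delta}$ satisfies C1, by (A.5). It satisfies C2 because $\lambda$ and $1-\pi$ change by bounded factors.

By C2, $G_0(\delta H>1)=o(\delta^2)$. On $\{\delta H\le1\}$, the conditional divergence of $y$ given $v$ is at most that of $(w,y)$, and so it is at most $C\delta^2H^2\{1+E_0(y|v)\}$. After division by $\delta^2$, it converges pointwise to $E_0(\psi^2|v)/2$. Dominated convergence gives
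$$\mathrm{KL}(P',P_0)=\tfrac12\delta^2E_0\psi^2+o(\delta^2)<\delta^2/2$$
for small $\delta$. Under $P'$, consistency gives $|T_n-\vartheta_0|_I\to(1-\alpha/2)\delta$ in probability. Now apply (A.15).

**(b)** Let $T_n$ denote the first coordinate of the estimator, and put $V_\theta=(I_\theta^{-1})_{11}$. If the stated property holds at $\theta$, it has two consequences.

1. For some integer $j$, whenever $0<\|Q-P_\theta\|\le1/j$,
$$Q^n\{|T_n-\theta_1|\le j\|Q-P_\theta\|\}\to1 .$$
To see this, couple the samples maximally and take $\varepsilon=\delta=\|Q-P_\theta\|$.

2. For each $\alpha>0$ there is an integer $i$ such that, whenever $0<\mathrm{KL}(Q,P_\theta)\le1/i$,
$$Q^n\{(T_n-\theta_1)^2\le2(1+\alpha)V_\theta\,\mathrm{KL}(Q,P_\theta)\}\to1 .$$
To see this, use the property with a smaller $\alpha$, with $\varepsilon=0$, and with $\delta^2/2$ slightly larger than $\mathrm{KL}(Q,P_\theta)$. Then apply (A.15).

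Suppose that the set in question is not meagre. Then for some $j$ its subset $\mathcal S_j$, on which statement 1 holds with that $j$, is not meagre. So there is a point $\bar\theta$ all of whose neighborhoods meet $\mathcal S_j$ in a non-meagre set.

Let $\psi_\theta$ be the first coordinate of $I_\theta^{-1}\tilde\ell_\theta$. Since $t$ is independent of $(y,x,z)$, the ratio in the definition of $\tilde\ell_\theta$ is constant. Hence $\psi_\theta$ is the score of the family $\{P_\theta:\theta\in\mathbb R^d\}$ in a direction $a_\theta$. The first coordinate of $a_\theta$ is $V_\theta=\|\psi_\theta\|_{P_\theta}^2$. For $y\ge1$, $\psi_\theta$ is affine in $y$, and by C1 its slope is not a.s. zero. Thus $\psi_\theta$ is unbounded.

By rescaling the centered indicator of a set on which $\psi_{\bar\theta}$ or $-\psi_{\bar\theta}$ is large, we find a bounded $g$ with
$$\int g\,dP_{\bar\theta}=0,\qquad\int g\psi_{\bar\theta}\,dP_{\bar\theta}=2,\qquad j\|gP_{\bar\theta}\|<1 .$$
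At $\bar\theta$ we then have $V\|g-r\psi\|^2_{P}=r^2V^2-4rV+V\|g\|_P^2$, which is less than $(rV-1)^2$ for large $r$. Put $g_\theta=g-\int g\,dP_\theta$. By continuity, there are $r,\alpha>0$ and a neighborhood $\mathcal U$ of $\bar\theta$ on which
$$
j\|g_\theta P_\theta\|<1,\qquad rV_\theta>1,\qquad(1+\alpha)V_\theta\|g_\theta-r\psi_\theta\|_{P_\theta}^2<(rV_\theta-1)^2 .
$$

For some $i$, the set $\mathcal S'$ of points of $\mathcal S_j\cap\mathcal U$ at which statement 2 holds with this $\alpha$ and $i$ is not meagre. It is therefore dense in an open ball. Choose $\theta\in\mathcal S'$ in that ball, and choose $\theta^\delta\in\mathcal S'$ with $\theta^\delta=\theta+\delta ra_\theta+o(\delta)$.

Let $Q=(1+\delta g_\theta)P_\theta$. The derivatives of $\log p_\theta$ up to order three are locally bounded by $C(1+y)$. Taylor's formula therefore gives
$$2\,\mathrm{KL}(Q,P_{\theta^\delta})=\delta^2\|g_\theta-r\psi_\theta\|_{P_\theta}^2+o(\delta^2).$$
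The leading coefficient is positive, since $g_\theta$ is bounded and $\psi_\theta$ is not.

Fix a small $\delta$, and apply statement 1 at $\theta$ and statement 2 at $\theta^\delta$. With $Q^n$-probability tending to one,
$$|T_n-\theta_1|\le\delta j\|g_\theta P_\theta\|,\qquad|T_n-\theta_1^\delta|\le\delta(rV_\theta-1).$$
Since $j\|g_\theta P_\theta\|<1$, this contradicts $\theta_1^\delta-\theta_1=\delta rV_\theta+o(\delta)$.

**(c)** Take $z=1$, $\gamma=0$, $x\in\{0,1\}$ and $t$ uniform on $[0,1]$. A law is then described by a triple $(\beta,m,\kappa)$, where $\kappa(t)=\Pr(x=1|t)$. Give these triples the topology of $\mathbb R\times C[0,1]\times L^1[0,1]$. Condition C1 is the open condition $\int\kappa(1-\kappa)>0$, so the triples satisfying it form a Baire space.

The law is continuous in total variation as a function of the triple. By Fatou's lemma, the sets
$$\mathcal F_j=\{(\beta,m,\kappa):\ \Pr(|T_n-\beta|>r_n)\le1/3\text{ for all }n\ge j\}$$
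are closed. If the claim fails, they cover the space. Then some $\mathcal F_j$ contains a neighborhood of a triple $(\beta,m,\kappa)$ with $\kappa$ continuous and $0<\kappa<1$.

Let $0<a<1$, and let $U$ be uniform on $[0,a]$ and independent of $(x,t)$. Let $\bar P$ be the law of $(y,v)$ when $\log\lambda=\beta x+m(t)+U$. For each $b\in\{0,a^2\}$ we can also write
$$\log\lambda=(\beta+b)x+m(t)+U_b,\qquad U_b=U-bx .$$
Let $\Gamma_b(t,\cdot)$ be the conditional quantile function of $U_b$ given $t$. It is continuous on $[0,1]^2$, and $|\Gamma_b|\le a$. Put
$$\kappa_b(t,u)=\Pr\{x=1\mid t,\ U_b=\Gamma_b(t,u)\}.$$
This equals $1$ for $u<\kappa(t)b/a$, equals $0$ for $u>1-\{1-\kappa(t)\}b/a$, and equals $\kappa(t)$ in between.

With $u_k(t)=2\operatorname{dist}(kt,\mathbb Z)$, consider the triples
$$\big(\beta+b,\ \ m(t)+\Gamma_b(t,u_k(t)),\ \ \kappa_b(t,u_k(t))\big).$$
As $k\to\infty$, $(t,u_k(t))$ converges in law to the uniform distribution on the unit square. The functions involved are bounded and a.e. continuous. So the $L^1$ distance of the third component from $\kappa$ has limit at most $b/a\le a$. For small $a$ and all large $k$, the triples therefore lie in $\mathcal F_j$.

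For the same reason, their laws converge weakly to $\bar P$, for both values of $b$. Their densities are dominated by a fixed summable function of $y$. Hence their $n$-fold products converge to $\bar P^n$ on every Borel set.

Choose $n\ge j$ with $2r_n<a^2$. The disjoint events $\{|T_n-\beta|\le r_n\}$ and $\{|T_n-\beta-a^2|\le r_n\}$ then both have $\bar P^n$-probability at least $2/3$, which is impossible. ∎

## References

[1] D. Lambert, Zero-inflated Poisson regression, with an application to defects in manufacturing, Technometrics 34 (1992) 1–14.

[2] K. F. Lam, H. Xue, Y. B. Cheung, Semiparametric analysis of zero-inflated count data, Biometrics 62 (2006) 996–1003.

[3] X. Wang, J. Zhang, L. Yu, G. Yin, Generalized partially linear single-index model for zero-inflated count data, Stat. Med. 34 (2015) 876–886.

[4] D. B. Hall, J. Shen, Robust estimation for zero-inflated Poisson regression, Scand. J. Stat. 37 (2010) 237–252.

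[5] G. Boente, X. He, J. Zhou, Robust estimates in generalized partially linear models, Ann. Statist. 34 (2006) 2856–2878.

[6] G. Boente, D. Rodriguez, Robust inference in generalized partially linear models, Comput. Statist. Data Anal. 54 (2010) 2942–2966.

[7] M. J. Llop, A. Bergesio, A.-F. Yao, Estimating the partially linear zero-inflated Poisson regression model: a robust approach using a EM-like algorithm, arXiv:2602.20965 (2026).

[8] Y. Baraud, J. Chen, Robust estimation of a regression function in exponential families, arXiv:2011.01657 (2020).

[9] Y. Li, M. Neykov, Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions, arXiv:2611.17744 (2026).

[10] M. Valdora, V. Yohai, Robust estimation in generalized linear models based on the normal quantiles of the probability integral transformation, arXiv:2608.29385 (2026).

[11] Y. Ritov, P. J. Bickel, Achieving information bounds in non and semiparametric models, Ann. Statist. 18 (1990) 925–938.

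[12] R. R. Bahadur, On the asymptotic efficiency of tests and estimates, Sankhyā 22 (1960) 229–252.

[13] X. Shen, On Bahadur efficiency and maximum likelihood estimation in general parameter spaces, Statist. Sinica 11 (2001) 479–498.

[14] J. Neyman, Contribution to the theory of the $\chi^2$ test, in: Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability, 1949, pp. 239–273.

[15] P. J. Huber, Robust estimation of a location parameter, Ann. Math. Statist. 35 (1964) 73–101.

[16] R. Beran, Minimum Hellinger distance estimates for parametric models, Ann. Statist. 5 (1977) 445–463.

[17] D. L. Donoho, R. C. Liu, The "automatic" robustness of minimum distance functionals, Ann. Statist. 16 (1988) 552–586.

[18] G. Chan, B. P. G. Van Parys, A. Bennouna, From distributional robustness to robust statistics: a confidence sets perspective, arXiv:2410.14008 (2024).

[19] P. L. Davies, U. Gather, Breakdown and groups, Ann. Statist. 33 (2005) 977–1035.

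[20] F. R. Hampel, E. M. Ronchetti, P. J. Rousseeuw, W. A. Stahel, Robust Statistics: The Approach Based on Influence Functions, Wiley, 1986.

[21] T. M. Cover, J. A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.

[22] D. Pollard, Convergence of Stochastic Processes, Springer, 1984.
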